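# Sharp Excitation Limits for Identifying the Rank of a Time-Varying Parameter Matrix in Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Zhou, Hu and Zhao showed that the rank of a constant parameter matrix can be identified in finite time under non-persistent excitation. This paper determines how far this property extends to a deterministic time-varying matrix of constant rank whose nonzero singular values are bounded above and below. Time is divided into known windows, on which the matrix has uniformly bounded variation.

(i) If jumps are allowed, rank $r$ can be told from rank $r+1$ exactly when the products of the $r+1$ smallest eigenvalues of the window excitation matrices, each eigenvalue truncated at one, are not square summable.

(ii) Suppose that the matrix drifts without jumps, the windows grow polynomially, $\nu$ fixed directions receive energy $j^{-\alpha}$ in window $j$, and the others are persistently excited. The exact condition is then $p\alpha\le1$. With $m=\min(\nu,r+1)$, the exponent $p$ is $2m$, $2m-1$ or $m$, according to the dimensions.

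Both conditions allow excitation so weak that the matrix itself has no consistent estimator. Sufficiency is proved for bounded feedback with an observed dither and martingale difference noise, except that the case $p=2m-1$ assumes open-loop inputs and independent noise. Necessity is proved for Gaussian noise and every feedback law within the same excitation budget.

## I. Introduction

The rank of the parameter matrix of a multivariate stochastic system counts the independent channels through which the regressors act on the outputs. Fu, Zhou, Hu and Zhao [1] identify it by thresholding the singular values of the recursive least squares estimate. Under the Lai–Wei condition $\log\lambda_{\max}(N)=o(\lambda_{\min}(N))$ [2], their estimate of the rank is almost surely correct after finitely many steps.

In [1] the regressors are non-stationary, but the matrix is constant. Yet the first stage of that algorithm is motivated by time-varying dynamics, and one of its applications is a wireless channel. A keyhole channel has low rank for geometric reasons, while its entries fade [3]. This raises the question of how much variation finite-time rank identification can survive when excitation is scarce.

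In econometrics and statistics, the rank of a time-varying coefficient matrix has been inferred from kernel estimates of that matrix [4], [5]. The maximal rank of a volatility process has been tested from high-frequency data [6], [7]. Our main interest is in a different regime, where the noise overwhelms the signal in some directions on every interval over which the matrix is nearly constant.

In estimation at low signal-to-noise ratio, lower bounds come from matching moments [8]. For independent observations under a random group action, the sample complexity is governed by the degree of the first invariant that separates the hypotheses [9], [10]. Unbiased polynomial estimates of spectral quantities appear in [11], [12], and randomly rotated matrices with matched spectral moments appear in [12]. For independent windows and equal excitation in all directions, these ideas predict the exponent $2r+2$, the degree of a squared minor. They do not settle unequal excitation, or paths that must keep their rank while moving continuously.

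In this paper, we prove matching upper and lower bounds for both problems, under the assumptions of Section III.

1. With jumps, rank identification is governed by a series involving the $r+1$ weakest excitation levels (Theorem 1).
2. With continuous drift and a two-level power-law excitation, there are three possible exponents (Theorem 2). The two smaller ones reflect an orientation that a continuous full-rank path cannot reverse unobserved. The odd exponent $2m-1$ comes from optimizing how often the orientation is reversed.
3. The rank can remain identifiable when no estimator of the matrix is consistent (Theorem 3), so that no two-stage method has a consistent first stage.

The lower bounds rest on a criterion for the equivalence of two dependent Gaussian mixtures, in the spirit of Kakutani's theorem [13]. Its proof adapts the information-percolation method of [14], [15].

Section II states the problem and the algorithm, Section III the theorems, and Section IV some examples. Section V concludes. The proofs are in the appendices.

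**Notations.** $\|\cdot\|$ is the Frobenius norm, and $\sigma_i(A)$ is the $i$-th largest singular value of $A$. The extreme eigenvalues of $\sum_{k\le N}\varphi_k\varphi_k^\top$ are $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$. A sign matrix is a diagonal matrix with entries $\pm1$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Positive constants $c,C$ may depend on the system, but not on the indices $j,k,l,K$.

## II. Problem Formulation and Online Algorithm for Rank Identification

Consider the system
$$y_{k+1}=\Theta_k^\top\varphi_k+\varepsilon_{k+1},\qquad \Theta_k\in\mathbb R^{d\times n},\quad d\ge n,\quad k\ge1. \tag{1}$$
Time is partitioned into known windows $W_j=\{t_j,\dots,t_{j+1}-1\}$ of lengths $T_j\to\infty$.

Let $\mathcal V_r$ be the class of bounded deterministic sequences such that $\operatorname{rank}\Theta_k=r$ for all $k$, $\inf_k\sigma_r(\Theta_k)>0$ if $r\ge1$, and
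$$\sup_j\sum_{k\in W_j}\|\Theta_{k+1}-\Theta_k\|<\infty .$$
This class allows jumps. The subclass $\mathcal C_r$ of continuously drifting sequences is defined by
$$\sup_j\max_{k\in W_j}T_j\|\Theta_{k+1}-\Theta_k\|<\infty .$$
Put $\mathcal V=\bigcup_r\mathcal V_r$ and $\mathcal C=\bigcup_r\mathcal C_r$. The bounds in these definitions are unknown to the observer.

The excitation in $W_j$ is described by a known deterministic matrix $0\prec S_j\preceq T_jI_d$. Write $S_j=U_j\operatorname{diag}(s_{j,1},\dots,s_{j,d})U_j^\top$, with $U_j$ orthogonal and $s_{j,1}\le\dots\le s_{j,d}$, and set
$$\Pi_j(i)=\prod_{a=1}^{i}\min(1,s_{j,a}).$$
For the positive results we use diminishing excitation in the sense of [16]:
$$\varphi_k=\psi_k+(S_j/T_j)^{1/2}\xi_k,\qquad k\in W_j. \tag{2}$$
Here $\psi_k$ is a feedback term and $\xi_k$ is an observed dither.

**Definition 1.** A test *decides whether the rank exceeds $r$ in finite time* on a class if, for each member of the class, its answer is almost surely correct at all large times. Two classes are *indistinguishable* if each carries a prior distribution such that the two resulting laws of the entire data sequence are mutually absolutely continuous.

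**Remark 1.** No test between indistinguishable classes is consistent, even in probability. Otherwise dominated convergence would make the two laws singular. Moreover, a test that is correct in finite time on one class eventually gives the wrong answer, almost surely, for almost every member of the other.

The algorithm estimates polynomials in the matrix. For $k\in W_j$, let
$$Z_k=\sqrt{T_j}\,U_j^\top S_j^{-1/2}\xi_ky_{k+1}^\top .$$
This is an unbiased but very noisy estimate of $U_j^\top\Theta_k$.

Let $F$ be a homogeneous polynomial of degree $q$ on $\mathbb R^{d\times n}$. Take $q$ successive blocks of $\ell$ times in $W_j$, and let $A_1,\dots,A_q$ be the averages of $Z_k$ over these blocks. The *product estimate* $\widehat F$ is obtained by evaluating the $a$-th factor of each monomial of $F$ at $A_a$.

Our basic choice is $F=F_{r+1}$, the sum of the squares of all minors of order $r+1$. By the Cauchy–Binet formula, this is the elementary symmetric polynomial of order $r+1$ in the squared singular values.

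> **Algorithm 1: Online test of whether the rank exceeds $r$**
>
> **Initials:** a polynomial $F$ of degree $q$, weights $w_j>0$, and the stage number $K=1$.
>
> **For** $j=1,2,\dots$, skipping $W_j$ if $T_j<qK$:
>
> **Step 1.** Compute $K$ product estimates on successive stretches of $W_j$, with $\ell=\lfloor T_j/(qK)\rfloor$. Let $Q_j$ be their mean.
>
> **Step 2.** Update the $w_j$-weighted mean $\bar Q_K$ of the $Q_j$ in the current stage. Once their total weight reaches $K^{q+3}$, answer "rank $>r$" if $|\bar Q_K|>K^{-1/2}$ and "rank $\le r$" otherwise. Then begin stage $K+1$.

The answer is held between stages. The algorithm stores $q$ matrices and a few scalars, and never revisits past data. We make no attempt to optimize the cost of evaluating $F$.

## III. Theoretical Properties and Lower Bounds

Let $\mathcal G_k\subset\mathcal F_k\subset\mathcal G_{k+1}$ be $\sigma$-algebras. The first two assumptions are used for the positive results, and the third for the lower bounds.

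**Assumption 1.** The noise $\varepsilon_{k+1}$ is $\mathcal G_{k+1}$-measurable, $\mathbb E[\varepsilon_{k+1}|\mathcal F_k]=0$, and $\mathbb E[\|\varepsilon_{k+1}\|^2|\mathcal F_k]\le C$.

**Assumption 2.** The regressors satisfy (2), where $\psi_k$ is $\mathcal G_k$-measurable and $\|\psi_k\|\le C$. The dither $\xi_k$ is $\mathcal F_k$-measurable, independent of $\mathcal G_k$, and uniform on $\{\pm1\}^d$.

**Assumption 3.** The noise is i.i.d. $\mathcal N(0,I_n)$. Each $\varphi_k$ is a fixed measurable function of the past data and of an independent random seed, which counts as part of the data. For some constant $\kappa$,
$$\varphi_k^\top S_j^{-1}\varphi_k\le\kappa/T_j,\qquad k\in W_j .$$

**Remark 2.** All three assumptions hold for (2) with $\psi_k=0$ and independent standard Gaussian noise. For that system the conditions below are necessary and sufficient. Assumption 3 also covers every adaptive input design with the same budget.

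### A. Matrices with Bounded Variation

**Theorem 1.** Let $0\le r<n$.

(i) Suppose that Assumptions 1 and 2 hold and
$$\sum_{j\ge1}\Pi_j(r+1)^2=\infty. \tag{3}$$
Then Algorithm 1, with $F=F_{r+1}$ and $w_j=\Pi_j(r+1)^2$, decides whether the rank exceeds $r$ in finite time on $\mathcal V$.

(ii) If Assumption 3 holds and the series in (3) converges, then $\mathcal V_r$ and $\mathcal V_{r+1}$ are indistinguishable.

*Proof.* Part (i) pools estimates of squared minors across windows. Part (ii) hides the rank in the product of the signs around a cycle. See Appendix B. ∎

**Remark 3.** Condition (3) implies the same condition for every smaller $r$. Running the tests for $0,\dots,r$ in parallel and counting the positive answers therefore identifies $\min(\operatorname{rank}\Theta_k,r+1)$ in finite time.

### B. Continuously Drifting Matrices

Let the first $\nu$ directions be weakly excited and the others persistently excited:
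$$S_j=\operatorname{diag}\big(j^{-\alpha}I_\nu,\;T_jI_{d-\nu}\big),\qquad T_j=\lceil j^\tau\rceil,\qquad \alpha,\tau>0,\quad 1\le\nu\le d. \tag{4}$$
We take $U_j=I_d$, and call the corresponding rows of $\Theta_k$ *weak* and *strong*. For $0\le r<n$, put $m=\min(\nu,r+1)$ and
$$p=\begin{cases}2m, & \text{(a) } r+1<n \text{ or } \nu>n,\\ 2m-1, & \text{(b) } r+1=n<d \text{ and } \nu\le n,\\ m, & \text{(c) } r+1=n=d.\end{cases}$$

**Theorem 2.** Assume (4).

(i) Suppose that $p\alpha\le1$ and Assumptions 1 and 2 hold. In case (b), suppose also that the $\psi_k$ are deterministic and the pairs $(\xi_k,\varepsilon_{k+1})$ are independent over $k$. Then there is a test that decides whether the rank exceeds $r$ in finite time on $\mathcal C$.

(ii) If $p\alpha>1$ and Assumption 3 holds, then $\mathcal C_r$ and $\mathcal C_{r+1}$ are indistinguishable.

*Proof.* See Appendices C and D. ∎

**Remark 4.** With jumps, Theorem 1 gives the exponent $2m$ in all three cases. The smaller exponents have the following informal explanation.

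In case (c), the determinant of a full-rank path eventually keeps its sign, so there is no need to square it.

In case (b), the corresponding sign can change, but only while the strong rows visibly gain rank. Let $s$ be the weak energy per window, and suppose that this happens once every $L$ windows. Each such event gives the observer information of order $s^{2m-2}$, and each stretch between events gives $(Ls^m)^2$. The least favorable spacing is $L=1/s$, which leaves $s^{2m-1}$ per window.

**Remark 5.** In all the constructions for Theorems 1(ii) and 2(ii), the singular values are constant in time. The constructions can be multiplied by any constant, so the nonzero singular values may be arbitrarily large.

### C. Estimation of the Matrix Entries

**Theorem 3.** Suppose that Assumption 3 holds, $1\le r\le n$, and $s_{j,1}\to0$. No estimator satisfies $\widehat\Theta_k-\Theta_k\to0$ in probability for every member of $\mathcal C_r$, even if it uses future data.

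*Proof.* This is a standard two-point argument. See Appendix E. ∎

The condition $s_{j,1}\to0$ always holds under (4). Thus the positive part of Theorem 2 lies entirely in a regime where the matrix cannot be tracked.

## IV. Examples

*Example 1) The Lai–Wei condition alone does not tolerate even finite total variation.* Let $d=n=2$ and $\varphi_k=(1,k^{-1/4})^\top$. Then $\lambda_{\max}(N)\sim N$ and $\lambda_{\min}(N)\sim\frac29N^{1/2}$. The constant matrix $I_2$ and the rank-one matrices $\Theta_k=e_1\varphi_k^\top$ produce identical outputs, although $\sum_k\|\Theta_{k+1}-\Theta_k\|=1$. Some further restriction on the regressors, such as (2), is therefore unavoidable.

*Example 2) The three exponents.* Take (2) and (4) with $\psi_k=0$, $\tau=1$, $\alpha<1$ and Gaussian noise. The matrix drifts at speed $O(k^{-1/2})$, and the weak dither has variance of order $k^{-a}$, where $a=(1+\alpha)/2\in(1/2,1)$.

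Since $\lambda_{\min}(N)\asymp N^{1-a}$ almost surely, the excitation condition of [1] holds throughout this range. For $\nu=2$, the exact conditions for telling rank 2 from rank 3 are as follows.

| Variation | $(d,n)$ | Exponent | Condition |
|---|---|---|---|
| jumps | any $d\ge n\ge3$ | 4 | $a\le5/8$ |
| drift | $(4,4)$ | 4 | $a\le5/8$ |
| drift | $(4,3)$ | 3 | $a\le2/3$ |
| drift | $(3,3)$ | 2 | $a\le3/4$ |

*Example 3) The extreme eigenvalues do not decide the question.* In the same setting let $d=n=3$ and $\alpha=1/3$. For both $\nu=1$ and $\nu=2$ we have $\lambda_{\max}(N)\asymp N$ and $\lambda_{\min}(N)\asymp N^{1/3}$. Ranks 1 and 2 can be told apart when $\nu=1$, and are indistinguishable when $\nu=2$.

## V. Conclusions

Finite-time rank identification extends to time-varying matrices, beyond the point where the matrix can be estimated. Its exact limit depends on the rank and on several of the weakest excitation levels. Under continuous drift it also depends on the shape of the matrix. We have not treated continuous drift with general $S_j$, the positive result of case (b) under feedback, or parameters that react to past outputs.

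## Appendix A. Preliminary Results

**Lemma A1.** Let Assumptions 1 and 2 hold and $\{\Theta_k\}\in\mathcal V$. Consider a product estimate whose blocks have size $\ell$ and lie in $[t,t']\subset W_j$. Then $\mathbb E[\widehat F|\mathcal G_t]$ is non-random, and
$$\big|\mathbb E[\widehat F|\mathcal G_t]-F(U_j^\top\Theta_t)\big|\le C\sum_{t\le k<t'}\|\Theta_{k+1}-\Theta_k\|.$$
A monomial with factors in rows $i_1,\dots,i_q$ contributes a term with second moment at most
$$C(T_j/\ell)^q\prod_{a=1}^q\min(1,s_{j,i_a})^{-1}.$$

*Proof.* By (2), $\mathbb E[\xi_k\varphi_k^\top|\mathcal G_k]=(S_j/T_j)^{1/2}$, so $\mathbb E[Z_k|\mathcal G_k]=U_j^\top\Theta_k$. Since $\xi_k$ and $\varphi_k$ are bounded, row $i$ of $Z_k$ has conditional second moment at most $CT_j/s_{j,i}$.

Given the past before block $a$, the mean of $A_a$ is therefore the block average of $U_j^\top\Theta_k$. By orthogonality of martingale differences, row $i$ of $A_a$ has conditional second moment at most $C(1+T_j/(\ell s_{j,i}))$. Both claims follow by conditioning successively, starting from the last block. ∎

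**Lemma A2.** Let statistics $Q_l$ with deterministic weights $w_l$ be grouped deterministically into stages, where stage $K$ has total weight at least $K^{q+3}$. Suppose that the mean $\mu_l$ of $Q_l$ given the earlier statistics is non-random, and that $\mathbb EQ_l^2\le CK^q/w_l$ in stage $K$. Let $\bar\mu_K$ be the weighted mean of the $\mu_l$ in stage $K$.

Almost surely, Step 2 of Algorithm 1 eventually answers "rank $\le r$" if $\bar\mu_K=O(1/K)$, and "rank $>r$" if $\liminf|\bar\mu_K|>0$.

*Proof.* By orthogonality, $\mathbb E(\bar Q_K-\bar\mu_K)^2\le CK^{-3}$. Hence $\sum_KK(\bar Q_K-\bar\mu_K)^2<\infty$ almost surely, and so $\bar Q_K-\bar\mu_K=o(K^{-1/2})$. ∎

We next fix two $m\times m$ matrices $M_0$ and $M_1$. For $m=1$, let $M_0=0$ and $M_1=1$. For $m\ge2$, row $i<m$ of both is $(e_i-e_{i+1})^\top$. The last row is $(e_m-e_1)^\top$ in $M_0$ and $(e_m+e_1)^\top$ in $M_1$. These are the incidence matrices of a balanced and an unbalanced signed cycle [17]. The first $m-1$ rows annihilate exactly the constant vectors, so the ranks are $m-1$ and $m$.

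**Lemma A3.** Let $f$ be a polynomial on $\mathbb R^{m\times m}$ such that $f(DMQ)=f(M)$ for all $Q\in SO(m)$ and all sign matrices $D$ with $\det D=1$.

(i) If this invariance holds for all sign matrices, and no monomial of $f$ has degree at least two in every row, then $f(M_0)=f(M_1)$.

(ii) If no monomial of $f$ has degree at least one in every row, then the invariance holds for all sign matrices, and $f(M_0)=f(M_1)$.

*Proof.* We first show that, for each $i$, some matrix $DM_0Q$ agrees with $M_1$ outside row $i$. This is clear for $i=m$. For $i<m$, negate columns $1,\dots,i$ and rows $1,\dots,i-1$ of $M_0$. If the column transformation has determinant $-1$, follow it by a reflection that fixes the $m-1$ rows other than row $i$.

Now split $f$ into components that are homogeneous in each row. Each component inherits the invariance of $f$. In (i), a nonzero component has even degree in every row, so it has degree zero in some row $i$. By the first paragraph, it takes the same value at $M_0$ and $M_1$.

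In (ii), each component ignores some row. The sign of that row can be chosen to make $\det D=1$, so the invariance extends to all $D$ and (i) applies. ∎

**Lemma A4.** Let $(X^0_u)$ and $(X^1_u)$ be countable families of random variables in $[-1,1]$, with arbitrary dependence. Let $Y^i_u=a_uX^i_u+G_u$, where the $a_u$ are constants and the $G_u$ are independent standard normal variables, independent of the $X$'s.

Give each index $u$ an independent number $N_u\sim\operatorname{Poisson}(4a_u^2)$ of *marks*. Suppose that, for almost every realization of the marks, there is a finite set of indices such that
$$\mathbb E\prod_u(X^0_u)^{n_u}=\mathbb E\prod_u(X^1_u)^{n_u} \tag{5}$$
for all finitely supported integer exponents $0\le n_u\le N_u$ that vanish on that set. Then the laws of $Y^0$ and $Y^1$ are mutually absolutely continuous.

*Proof.* Write $\mathcal A(V)=\int\sqrt{dP_0\,dP_1}$ for the Hellinger affinity between the laws of a variable $V$ under the two hypotheses.

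*Step 1: one sign.* Let $\beta\in\{\pm1\}$, let $G$ be standard normal and independent of $(V,\beta)$, and let $\delta=4a^2(1+a^2)\le1$. We claim that
$$\mathcal A(V,a\beta+G)\ge(1-\delta)\mathcal A(V)+\delta\,\mathcal A(V,\beta). \tag{6}$$
By conditioning on $V$, it suffices to treat constant $V$. Let $x,x'$ be the means of $\beta$ under the two hypotheses, and put
$$\Delta(x,x')=1-\mathcal A(\beta)=\tfrac14\sum_\pm\big(\sqrt{1\pm x}-\sqrt{1\pm x'}\big)^2\ge\tfrac1{16}(x-x')^2.$$
For $|\theta|\le1/2$, the same formula gives
$$\Delta(\theta x,\theta x')\le\tfrac14\theta^2(x-x')^2\le4\theta^2\Delta(x,x').$$
For $1/2<|\theta|\le1$, the final bound follows from data processing.

Let $\phi$ be the average of the $\mathcal N(a,1)$ and $\mathcal N(-a,1)$ densities, and let $\theta(y)=\tanh(ay)$. The two densities of $a\beta+G$ are $\phi(1+x\theta)$ and $\phi(1+x'\theta)$. Since $\phi$ is even and $\theta$ is odd,
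$$1-\mathcal A(a\beta+G)=\int\phi\,\Delta(\theta x,\theta x')\le4\Delta(x,x')\int a^2y^2\phi(y)\,dy=\delta\,\Delta(x,x').$$
This proves (6).

*Step 2: finitely many indices.* Given $X^i$, draw conditionally independent signs $\beta_{u,1},\dots,\beta_{u,L}$ with mean $X^i_u$. Observe $a_uL^{-1/2}\beta_{u,l}+G_{u,l}$, with independent standard normal $G_{u,l}$.

Apply (6) to these observations one at a time. Their affinity is at least the expected affinity of a random subset of the signs, in which $\beta_{u,l}$ is retained independently with probability $4a_u^2L^{-1}(1+a_u^2/L)$. The law of the retained signs is determined by the moments in (5) with $n_u$ at most the number retained at $u$. When these moments agree, the affinity of the retained signs is one.

Let $L\to\infty$. The retained numbers converge in total variation to $(N_u)$. The sums over $l$ of the observations, divided by $\sqrt L$, converge in total variation to $Y^i$ by the law of large numbers. Affinity is continuous in total variation and does not decrease under data processing. Hence
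$$\mathcal A(Y)\ge\mathbb P\{(5)\text{ holds for all }n\le N\}.$$

*Step 3: countably many indices.* Enumerate the indices. Let $\pi_J$ be the probability that (5) holds for all finitely supported $n\le N$ vanishing on the first $J$ indices. By hypothesis $\pi_J\to1$. By Step 2 and approximation by cylinder sets, the two laws of the tail $(Y_u)_{u>J}$ have total variation distance at most $\sqrt{1-\pi_J^2}$.

Given the tail, the first $J$ coordinates have a strictly positive density under either hypothesis. Suppose that $P_0(E)=0$. Let $E'$ be the set of tails at which the section of $E$ has positive Lebesgue measure. Then $P_0(E')=0$, and
$$P_1(E)\le P_1(E')\le\sqrt{1-\pi_J^2}\to0.$$
The same argument applies with the hypotheses exchanged. ∎

**Lemma A5.** Under Assumption 3, the data can be generated from independent randomness and the matrices
$$Y_k=\Gamma_j\Theta_k+G_k,\qquad \Gamma_j=\sqrt{\kappa/T_j}\,\operatorname{diag}(s_{j,i}^{1/2})\,U_j^\top,\qquad k\in W_j, \tag{7}$$
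by a rule that does not involve $\{\Theta_k\}$. Here the $G_k$ have independent standard normal entries.

*Proof.* Given the past, form $\varphi_k$ and $v_k=\Gamma_j^{-\top}\varphi_k$, so that $\|v_k\|\le1$. With a fresh $z_k\sim\mathcal N(0,I_n)$, set
$$y_{k+1}=Y_k^\top v_k+\sqrt{1-\|v_k\|^2}\,z_k .$$
Then $y_{k+1}-\Theta_k^\top\varphi_k$ is $\mathcal N(0,I_n)$ and independent of the past. ∎

To prove indistinguishability, it therefore suffices to apply Lemma A4 to the entries of the matrices $U_j^\top\Theta_k$, divided by a common bound. Entries that are deterministic and equal under both priors are omitted. In this application, **row $i$ receives a Poisson number of marks with mean $O(s_{j,i})$ in window $j$**, independently over rows and windows.

## Appendix B. Proof of Theorem 1

In this appendix $m=r+1$.

(i) Here $q=2m$. Every stage ends, by (3) and $T_j\to\infty$. Each monomial of $F_m$ uses $m$ distinct rows, twice each. Lemma A1 thus gives $\mathbb EQ_j^2\le CK^q/w_j$ in stage $K$.

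The $K$ stretches in a window are disjoint, so their variations sum to at most $C$. By Lemma A1, the conditional mean $\mu_j$ is non-random and lies within $C/K$ of an average of values $F_m(\Theta_k)$. These values vanish if the rank is at most $r$. Otherwise they are at least $\inf_k\sigma_m(\Theta_k)^{2m}>0$. Lemma A2 completes the proof.

(ii) Let the $D_j$ be uniform sign matrices and the $R_j$ be Haar distributed on $SO(m)$, all independent. Under prior $i\in\{0,1\}$, let $U_j^\top\Theta_k$ have upper left block $D_jM_iR_j$ and zeros elsewhere, for all $k\in W_j$. These sequences belong to $\mathcal V_{r+i}$.

The probability that each of the first $m$ rows receives at least two marks in $W_j$ is at most $C\,\Pi_j(m)^2$. By the Borel–Cantelli lemma, this happens in only finitely many windows. Discard them.

Every remaining moment in (5) factors over the windows. Each factor has the form $f(M_i)$, where $f$ is invariant under all sign matrices on the left and $SO(m)$ on the right, and has degree at most one in some row. Lemma A3(i) gives (5), and Lemmas A4 and A5 complete the proof. ∎

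## Appendix C. Proof of Theorem 2(i)

Under (4), $\Pi_j(r+1)=j^{-m\alpha}$. Case (a) therefore follows from Theorem 1(i).

In case (c), run Algorithm 1 with $F=\det$, $q=n$ and $w_j=j^{-m\alpha}$. Each monomial uses each row once, so $\mathbb EQ_j^2\le CK^n/w_j$. The determinant vanishes if the rank is below $n$. On $\mathcal C_n$ it is bounded away from zero and its increments tend to zero, so its sign is eventually constant. Lemmas A1 and A2 apply as in Appendix B.

It remains to treat case (b), where $m=\nu$ and $\alpha\le1$. Define
$$b_1=1,\qquad b_{l+1}=b_l+\lceil b_l^\alpha\rceil,\qquad \rho_l=b_l^{-\alpha}. \tag{8}$$
*Segment* $l$ consists of the windows $b_l\le j<b_{l+1}$. Since $b_{l+1}\le2b_l$, it has $\asymp1/\rho_l$ windows, each with $j^{-\alpha}\asymp\rho_l$. Consequently,
$$\sum_l\rho_l^{2m-2}=\infty\iff\sum_jj^{-(2m-1)\alpha}=\infty\iff(2m-1)\alpha\le1. \tag{9}$$

*Step 1: two kinds of minors.* Let $h=n-m$, and let $B$ denote the block of strong rows of $\Theta$. Let $g(\Theta)$ be the vector of the $n\times n$ minors that use all $m$ weak rows. Let $H(\Theta)$ be the sum of the squares of the other $n\times n$ minors. Then $F_n=\|g\|^2+H$, and each monomial of $H$ has at most $2m-2$ weak factors.

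Laplace expansion gives
$$g(\Theta)=\Lambda(B)\,z(\Theta). \tag{10}$$
Here $\Lambda(B)$ is the matrix of $h\times h$ minors of $B$, equal to $1$ if $h=0$, and $z$ is a vector of signed minors of the weak rows. The singular values of $\Lambda(B)$ are the products of $h$ singular values of $B$ with distinct indices. For bounded $B$, all but the largest are thus $O(\sigma_{h+1}(B))$.

Along any sequence in $\mathcal C_n$,
$$H(\Theta_k)\asymp\sigma_{h+1}(B_k)^2. \tag{11}$$
To see this, multiply $\Theta$ on the right by $(\Theta^\top\Theta)^{-1/2}$. This changes both sides by factors bounded above and below, so we may assume that $\Theta^\top\Theta=I_n$.

Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B^\top B$. The matrix $I_n-B^\top B$ is the Gram matrix of the weak block and has rank at most $m$, so $\beta_1=\dots=\beta_h=1$. By Cauchy–Binet, $\|g\|^2$ is the coefficient of $x^h$ in
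$$\det(I_n-B^\top B+xB^\top B)=\prod_i(1-\beta_i+x\beta_i).$$
Hence $H=1-\prod_{i>h}(1-\beta_i)$, which lies between $\beta_{h+1}$ and $m\beta_{h+1}$. This proves (11).

*Step 2: tracking the strong rows from the odd times.* For $k\in W_j$ with $T_j\ge8$, take the $\lfloor T_j^{1/3}\rfloor^2$ odd times of $W_j$ nearest to $k$. Divide them into $\lfloor T_j^{1/3}\rfloor$ equal groups. Let $\widehat B_k$ be the entrywise median of the group means of the strong rows of $Z$.

Each group mean has bias and variance $O(T_j^{-1/3})$. For fixed $\epsilon>0$ and large $j$, the inequalities of Chebyshev and Hoeffding give
$$\mathbb P\{\|\widehat B_k-B_k\|>\epsilon\}\le C\exp(-cT_j^{1/3}).$$
This is summable over $k$, so $\widehat B_k-B_k\to0$ almost surely.

From now on we condition on all odd-time data and assume this convergence. By independence, the even-time $Z_k$ remain independent and keep their laws.

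*Step 3: the statistic.* In stage $K$ we use only segments all of whose windows have $T_j\ge8nK$. Blocks consist of $\ell=\lfloor T_j/(8nK)\rfloor$ even times.

Within segment $l$, let $v_k$ be a unit left singular vector of $\Lambda(\widehat B_k)$ for its largest singular value. Choose the signs successively so that $v_{k+1}^\top v_k\ge0$. At the beginning of each window, compute two product estimates $\widehat g_{j,1},\widehat g_{j,2}$ of $g$ from successive disjoint blocks. For $i=1,2$, let $\bar g_i$ be the average of $v_{t_j}^\top\widehat g_{j,i}$ over the windows of the segment.

Let $k^*$ maximize $\sigma_{h+1}(\widehat B_k)$ over the segment. Compute a product estimate $\widehat H$ from the $2n\ell$ even times nearest to $k^*$ in its window. Set
$$Q_l=\widehat H+\bar g_1\bar g_2,\qquad w_l=\rho_l^{2m-2},$$
and apply Step 2 of Algorithm 1 to these statistics with $q=2n$. Every stage ends, by (9).

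Lemma A1 gives $\mathbb E\widehat H^2\le CK^{2n}/w_l$. The variables $\bar g_1,\bar g_2$ are independent and have bounded means. Each averages $\asymp1/\rho_l$ independent terms of variance at most $CK^n\rho_l^{-m}$, so $\mathbb E\bar g_i^2\le CK^n\rho_l^{1-m}$. It follows that $\mathbb EQ_l^2\le CK^{2n}/w_l$.

The $Q_l$ are independent. Each product estimate uses times within $O(T_j/K)$ of $t_j$ or $k^*$, so
$$\mu_l=H(\Theta_{k^*})+\gamma_l^2+O(1/K), \tag{12}$$
where $\gamma_l$ is the average of $v_{t_j}^\top g(\Theta_{t_j})$ over the segment.

*Step 4: the mean.* If the rank is below $n$, then $g$ and $H$ vanish, and $\mu_l=O(1/K)$.

Suppose that the rank is $n$. Fix a small $\epsilon>0$, and let $l$ be so large that $\|\widehat B_k-B_k\|\le\epsilon$ on the segment. If $\sigma_{h+1}(\widehat B_{k^*})\ge2\epsilon$, then (11) gives $H(\Theta_{k^*})\ge c\epsilon^2$.

Otherwise $\sigma_{h+1}(\widehat B_k)<2\epsilon$ throughout the segment. By (11), $\|g(\Theta_k)\|^2=F_n(\Theta_k)-O(\epsilon^2)\ge c$. By (10), the component of $g(\Theta_k)$ orthogonal to $v_k$ is $O(\epsilon)$. Therefore
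$$v_k=\pm\,g(\Theta_k)/\|g(\Theta_k)\|+O(\epsilon).$$
The increments of $g(\Theta_k)$ tend to zero, and $v_{k+1}^\top v_k\ge0$. For small $\epsilon$ and large $l$, the sign is thus constant on the segment, and $|\gamma_l|\ge c$.

In both cases (12) gives $\mu_l\ge c'-C/K$ with a constant $c'>0$. Lemma A2 completes the proof. ∎

## Appendix D. Proof of Theorem 2(ii)

Let $L_j,R_j$, $j\ge1$, be independent Haar distributed rotations, of sizes specified below. Fix a bounded measurable skew-symmetric logarithm on each rotation group. For $0\le u\le1$, set
$$L(j+u)=\exp\big(u\log(L_{j+1}L_j^\top)\big)L_j,\qquad R(j+u)=R_j\exp\big(u\log(R_j^\top R_{j+1})\big).$$
These paths are uniformly Lipschitz. The law of $L(\cdot)$ is invariant under right multiplication by a fixed rotation, and that of $R(\cdot)$ under left multiplication.

In each case we construct a uniformly Lipschitz block $X(x)$, linear in an $m\times m$ matrix $M$ and with the same nonzero singular values as $M$. Prior $i$ takes $M=M_i$ and places $X(j+(k-t_j)/T_j)$ in the upper left corner of $\Theta_k$, for $k\in W_j$. An identity block of size $r+1-m$ is placed in unused strong rows and unused columns. All other entries are zero. The dimensions permit this in each case, and the resulting sequence belongs to $\mathcal C_{r+i}$.

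### Cases (a) and (c)

In case (c), let $X=LMR$. In case (a), let
$$X=L\begin{pmatrix}M\\0\end{pmatrix}R,\qquad L\in SO(m+1),\quad R\in SO(m),$$
if $\nu>n$, and use the transpose of this block otherwise. All entries of $X$ then lie in weak rows.

A *cluster* is a maximal run of consecutive windows that contain marks. A cluster with at least $p$ marks contains a run of at most $p$ windows with at least $p$ marks. Such a run starts at window $j$ with probability $O(j^{-p\alpha})$, which is summable. So, after finitely many windows are discarded, every cluster has fewer than $p$ marks.

Different clusters involve disjoint sets of the variables $L_j,R_j$. Each moment in (5) thus factors over the clusters, and each factor is a polynomial $f(M)$ of degree less than $p$. It is invariant under $M\mapsto DMQ$ for $\det D=1$ and $Q\in SO(m)$.

In case (c), Lemma A3(ii) applies. In case (a), the rotation $\operatorname{diag}(D,\det D)$ can be absorbed into $L$, so the invariance holds for every $D$ and Lemma A3(i) applies. Lemmas A4 and A5 give the result.

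### Case (b)

If $m\alpha>1$, the construction of case (c) works here as well. We may therefore assume that $m\ge2$ and $1/(2m-1)<\alpha\le1/m$.

*Step 1: the priors.* Call the windows $b_l$ of (8) *switching windows*. Let $\zeta_l,\eta_l$, $l\ge0$, be further independent uniform signs. Between switching windows $b_l$ and $b_{l+1}$, set $\chi(x)=\zeta_l$ and $\omega(x)=0$. In switching window $b_l$, set
$$\omega(b_l+u)=\eta_l\sin\pi u,\qquad \chi(b_l+u)=\begin{cases}\zeta_{l-1}|\cos\pi u|,&u\le1/2,\\ \zeta_l|\cos\pi u|,&u\ge1/2.\end{cases}$$
With $L,R\in SO(m)$, define
$$X=\begin{pmatrix}L\operatorname{diag}(\chi,1,\dots,1)\,MR\\ \omega\,e_1^\top MR\end{pmatrix}.$$
This path is Lipschitz, and $X^\top X=R^\top M^\top MR$ because $\chi^2+\omega^2=1$.

The first $m$ rows of $X$ are weak. The last row is strong and depends only on the first row of $M$. It vanishes outside switching windows, so it receives marks only inside them. Marks on the weak rows are called weak marks.

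*Step 2: the pattern of marks.* A cluster is now a maximal run of windows each of which is a switching window or contains a weak mark. For $e\in\{1,2\}$, call a run of windows *$e$-heavy* if
$$\#\{\text{weak marks}\}+e\cdot\#\{\text{switching windows}\}\ge em.$$
Every $e$-heavy cluster contains an $e$-heavy run of at most $em$ windows. Call $b_l$ *clean* if windows $b_l-1$, $b_l$ and $b_l+1$ contain no weak marks.

Let $l$ be large, so that switching windows are more than $2m$ apart. The range $[b_l,b_{l+2m})$ has $O(1/\rho_l)$ windows, each receiving $O(\rho_l)$ weak marks on average. Only $O(1)$ runs of length at most $em$ in this range meet a switching window. The expected number of $e$-heavy runs of length at most $em$ in the range is therefore
$$O(\rho_l^{-1}\rho_l^{em})+O(\rho_l^{em-e})=O(\rho_l^{e(m-1)}).$$
Marks in disjoint runs are independent. Hence each of the following events has probability $O(\rho_l^{2m-2})$:

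- none of $b_{l+1},\dots,b_{l+2m-2}$ is clean;
- the range contains a 2-heavy run of at most $2m$ windows;
- the range contains two disjoint 1-heavy runs of at most $m$ windows each.

By (9) and the Borel–Cantelli lemma, only finitely many of these events occur.

Cut the time axis just before each clean switching window. After finitely many pieces are discarded, each remaining piece lies in a range $[b_l,b_{l+2m})$. It contains no 2-heavy cluster and at most one 1-heavy cluster.

*Step 3: equality of moments.* Marks in different pieces involve disjoint sets of the variables $L_j,R_j,\zeta_l,\eta_l$. Indeed, the window before a clean switching window has no marks, and the strong row does not involve $\zeta$. It therefore suffices to prove (5) for a monomial supported on one piece.

Given $\zeta=(\zeta_l)$, its expectation is a product of polynomials $f(M;\zeta)$, one for each cluster. Each is invariant under $M\mapsto DMQ$ for $\det D=1$ and $Q\in SO(m)$. This is because $D$ can be absorbed into $L$, its first entry into the $\eta_l$, and $Q$ into $R$. For $J=\operatorname{diag}(-1,1,\dots,1)$ we also have
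$$f(JM;\zeta)=f(M;-\zeta). \tag{13}$$

If a cluster is not $e$-heavy, no monomial of its polynomial has degree at least $e$ in every row. Without a switching window, the total degree is below $em$. With one, the total degree in rows $2,\dots,m$ is below $e(m-1)$.

By Lemma A3(ii) and (13), the clusters that are not 1-heavy together contribute a factor $\Psi(\zeta)$ that is the same for $M_0$ and $M_1$ and satisfies $\Psi(-\zeta)=\Psi(\zeta)$. This settles a piece with no 1-heavy cluster.

Otherwise, let $f$ belong to the single 1-heavy cluster. Since $\zeta$ and $-\zeta$ have the same law, the moment under prior $i$ is
$$\mathbb E\big[\Psi(\zeta)f(M_i;\zeta)\big]=\mathbb E\Big[\Psi(\zeta)\,\frac{f(M_i;\zeta)+f(JM_i;\zeta)}2\Big].$$
The symmetrized polynomial is invariant under all sign matrices, and the cluster is not 2-heavy. By Lemma A3(i), it takes the same value at $M_0$ and $M_1$. This proves (5), and Lemmas A4 and A5 complete the proof. ∎

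## Appendix E. Proof of Theorem 3

Let $u_j$ be the first column of $U_j$, and let $\beta_j$ be independent uniform signs. For $k\in W_j$, set
$$\Theta_k=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}+\frac{\beta_j}2\sin\frac{\pi(k-t_j)}{T_j}\;u_je_1^\top .$$
Only the first $r$ columns are nonzero and $\sigma_r(\Theta_k)\ge1/2$. The increments are $O(1/T_j)$, so the sequence belongs to $\mathcal C_r$.

In (7), the sign $\beta_j$ affects only window $j$. Its two values give mean vectors at squared distance at most $\kappa s_{j,1}\to0$. By Lemma A5, every guess of $\beta_j$ from the data errs with probability at least $1/2-o(1)$.

At the middle of $W_j$, the two possible values of $\Theta_k$ are at distance $1-o(1)$. Any estimator thus has error at least $1/3$ there with probability at least $1/2-o(1)$. By dominated convergence, it cannot be consistent for every sequence $(\beta_j)$. ∎

## References

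[1] Y. Fu, J. Zhou, Y. Hu and W. Zhao. Online algorithms for recovery of low-rank parameter matrix in non-stationary stochastic systems. arXiv:2506.19299, 2025.

[2] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10, 1982.

[3] D. Chizhik, G. J. Foschini, M. J. Gans and R. A. Valenzuela. Keyholes, correlations, and capacities of multielement transmit and receive antennas. *IEEE Transactions on Wireless Communications*, 1, 2002.

[4] S. G. Donald, N. Fortuna and V. Pipiras. Local and global rank tests for multivariate varying-coefficient models. *Journal of Business & Economic Statistics*, 29, 2011.

[5] J. Gao, B. Peng and Y. Yan. Time-varying vector error-correction models: estimation and inference. arXiv:2305.17829, 2023.

[6] J. Jacod and M. Podolskij. A test for the rank of the volatility process: the random perturbation approach. *The Annals of Statistics*, 41, 2013.

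[7] M. Reiß and L. Winkelmann. Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *The Annals of Statistics*, 51, 2023.

[8] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[9] E. Abbe, J. M. Pereira and A. Singer. Estimation in the group action channel. In *IEEE International Symposium on Information Theory*, 2018.

[10] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

[11] W. Kong and G. Valiant. Spectrum estimation from samples. *The Annals of Statistics*, 45, 2017.

[12] S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.

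[13] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.

[14] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[15] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *The Annals of Applied Probability*, 30, 2020.

[16] H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[17] T. Zaslavsky. Signed graphs. *Discrete Applied Mathematics*, 4, 1982.
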